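# Two-Sided Error Bounds for Rolling Horizon Procedures in Nonhomogeneous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alden and Smith bounded the error of the rolling horizon procedure by means of a Doeblin coefficient of the transition matrices. We show that the error is governed by a smaller quantity, the influence that decisions at least $T$ periods old can still have on the distribution of the state. For any nonhomogeneous Markov decision process with finite state and decision sets and bounded costs, the error at horizon $T$ is at most an aggregate $\Gamma_T$ of this influence, in both the discounted and the average cost case. No ergodicity is assumed. We also prove a converse for each individual transition structure. If every state always has a decision costing at most one, the worst error over all costs lies between $\Gamma_{2T-1}/12$ and $\Gamma_T$. If all decisions cost at most one, it lies between $\Gamma_T/(6T)$ and $\Gamma_T$. For stationary transitions and time-varying costs in $[0,1]$, we identify the exact effective discount factor, and we show that the worst average cost error either decays geometrically or stays bounded away from zero. The bounds are applied to vehicle deployment.

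---

A planner who rolls a horizon of length $T$ solves a $T$ period problem, acts on its first policy, and starts again one period later. For nonhomogeneous Markov decision processes, the basic guarantee for this procedure is due to Alden and Smith [1987]. With costs in $[0,\bar C]$, discount factor $\alpha$ and Doeblin coefficient $\beta$, the error is at most $(\alpha\beta)^T\bar C/(1-\alpha)$. Under a further condition, the average cost error is at most $\beta^T\bar C$.

Later average cost guarantees also rest on ergodicity. Hernández-Lerma and Lasserre [1990] and Chang and Marcus [2003] obtain geometric bounds of this kind for homogeneous models. For nonhomogeneous models, the closest result is that of Zhang, Nakahira and Qu [2025]. They bound the error per period by $D\gamma^{\lfloor (T-1)/J\rfloor}$, where $D$ is a diameter, provided the $J$ step distributions of an optimal strategy overlap those of every other strategy by $1-\gamma$. Musavi and Ornik [2026] work under a similar assumption. In a related problem, Jiang, Singh and Tewari [2016] bound the loss from a reduced discount factor by the one step effect of a decision on the state. These results give sufficient conditions. They do not determine how large the error can be for a given system.

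In this paper we answer that question with two-sided bounds. Section 1 bounds the error by the lasting influence of past decisions. The result contains the two bounds of Alden and Smith quoted above, and it can be small for systems that never forget their initial state. Section 2 gives the converse. For every transition structure, our discounted bound is the least one that is linear in the period cost bounds. The worst case error is determined up to a factor of 12 and a doubling of the horizon. Section 3 returns to the vehicle deployment problem of Alden and Smith.

## 1 The Rolling Horizon Error and the Influence of Past Decisions

### 1.1 The Process and the Procedure

The states are $1,\dots,n$. In period $k\ge1$ and state $j$, a decision $a$ is chosen from a finite nonempty set $D_j^k$. It costs $C_j^k(a)\in[0,\bar C]$, and the next state is drawn from the probability row vector $P_j^k(a)$. We call the sets $D_j^k$ and rows $P_j^k(a)$ the *transition data*.

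A *policy* $x^k$ assigns a decision to each state, and a *strategy* is any sequence $x=(x^1,x^2,\dots)$ of policies. Write $C^k(x)$ and $P^k(x)$ for the cost vector and transition matrix of $x^k$, and put $P^{lk}(x)=P^l(x)\cdots P^k(x)$, with $P^{l,l-1}=I$. An initial state $i$ is fixed, and $\mu_k(x)$ denotes the distribution of the state at the start of period $k$.

Let $b^k_j=\min_a C_j^k(a)$, and set

$$\bar C^k=\max_j b_j^k,\qquad s_k=\max_j b_j^k-\min_j b_j^k .$$

Thus $s_k\le \bar C^k\le\bar C$.

Let $0<\alpha\le1$. The optimal cost vectors for periods $l$ through $k$ satisfy $V(k+1,k)=0$ and

$$V(l,k)=\min_{x^l}\{\alpha^{l-1}C^l(x)+P^l(x)V(l+1,k)\},\tag{1}$$

the minimum being componentwise. A *rolling horizon strategy* $\hat x$ with horizon $T\ge1$ is one for which every $\hat x^l$ attains the minimum in (1) with $k=l+T-1$.

To treat both criteria together, define for a bounded sequence $(a_k)$

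$$\Lambda[a_k]=\sum_{k\ge1}\alpha^{k-1}a_k\quad(\alpha<1),\qquad \Lambda[a_k]=\limsup_{N\to\infty}\frac1N\sum_{k\le N}a_k\quad(\alpha=1).$$

This functional is subadditive and positively homogeneous, and

$$\sum_{k\le N}\alpha^{k-1}a_k\le\sum_{k\le N}\alpha^{k-1}a'_k\ \text{ for all }N\quad\Longrightarrow\quad\Lambda[a_k]\le\Lambda[a'_k].\tag{2}$$

The *error* of $\hat x$ is

$$\operatorname{err}(\hat x)=\sup_y\Lambda\big[\mu_k(\hat x)C^k(\hat x)-\mu_k(y)C^k(y)\big].$$

For $\alpha<1$ this is the excess of the cost of $\hat x$ over the optimal cost. For $\alpha=1$ it is at least the difference of lower limits used by Alden and Smith, so our upper bounds cover their criterion. Our lower bounds refer to $\operatorname{err}$.

Ties in (1) may be broken arbitrarily, but the worst case errors below do not depend on ties. Given $\hat x$, multiply all costs by $1-\eta$ and add $\eta3^{-k}$ to each period $k$ decision not used by $\hat x$. Each surcharge exceeds the sum of all later ones, so $\hat x$ becomes the only rolling horizon strategy. Its error changes by $O(\eta)$.

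### 1.2 The Influence Coefficients

For a row vector $z$ whose entries sum to zero, let

$$\|z\|=\tfrac12\sum_j|z_j|=\max\{zf: f\in[0,1]^n\}.$$

For a stochastic matrix $P$ we have $\|zP\|\le\tau(P)\|z\|\le\|z\|$, where the Dobrushin coefficient $\tau(P)$ is the largest distance between two rows of $P$ (Seneta [1981]).

For strategies $x,y$ and $k>T$, put $l=k-T+1$ and define

$$g_k^T(x,y)=\max_u\big\|(\mu_l(x)-\mu_l(y))P^{l,k-1}(u)\big\|,$$

where $u$ ranges over strategies. Set $g_k^T=0$ for $k\le T$. The *influence coefficients* are

$$\kappa_k^T=\max_{x,y}g_k^T(x,y),\qquad \Gamma_T=\sup_{x,y}\Lambda[g_k^T(x,y)].$$

Thus $\kappa_k^T$ is the largest distance between the period $k$ distributions of two strategies that agree from period $k-T+1$ onward. Neither coefficient depends on the costs. Both strategies start in the same state, so memory that decisions cannot affect contributes nothing.

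Since $g_{k+1}^{T+1}\le g_k^T$, property (2) shows that $\Gamma_T$ is nonincreasing in $T$.

### 1.3 An Error Bound in Terms of Influence

We first measure the effect of adding one period to a subproblem.

**Lemma 1.1** *If $l\le k$ and the entries of $z$ sum to zero, then*

$$z\big(V(l,k)-V(l,k-1)\big)\le\alpha^{k-1}s_k\max_u\|zP^{l,k-1}(u)\|.$$

**Proof:** See Appendix. ∎

The lemma is a variant of the known representation of a difference of value iterates by a product of policy matrices; see Lee [2026]. The telescoping in the next proof follows Lemma 1.1 of Alden and Smith. We apply it to the competing strategy as well, so that only the difference of two state distributions remains.

**Theorem 1.2** *For $0<\alpha\le1$, every rolling horizon strategy with horizon $T$ satisfies*

$$\operatorname{err}(\hat x)\le\sup_y\Lambda[s_k\,g_k^T(\hat x,y)].$$

*In particular,*

$$\operatorname{err}(\hat x)\le\Lambda[s_k\kappa_k^T]\qquad\text{and}\qquad \operatorname{err}(\hat x)\le\Gamma_T\sup_k s_k .$$

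**Proof:** Let $U_l=V(l,l+T-2)$ and $d_l=V(l,l+T-1)-U_l$. By (1), every strategy $y$ satisfies

$$\alpha^{l-1}C^l(y)+P^l(y)U_{l+1}\ge U_l+d_l,$$

with equality for $y=\hat x$. Multiply by $\mu_l(y)$ and sum over $l\le N$ to get

$$\sum_{l\le N}\alpha^{l-1}\mu_l(y)C^l(y)+\mu_{N+1}(y)U_{N+1}\ge\mu_1U_1+\sum_{l\le N}\mu_l(y)d_l .$$

Subtract this from the corresponding equality for $\hat x$. Put $z_l=\mu_l(\hat x)-\mu_l(y)$, so that $z_1=0$. The entries of $U_{N+1}$ lie in $[0,\alpha^NT\bar C]$, and therefore

$$\sum_{l\le N}\alpha^{l-1}\big(\mu_l(\hat x)C^l(\hat x)-\mu_l(y)C^l(y)\big)\le\sum_{l=2}^Nz_ld_l+\alpha^NT\bar C .$$

Lemma 1.1 gives $z_ld_l\le\alpha^{k-1}s_kg_k^T(\hat x,y)$ with $k=l+T-1$. Let $N\to\infty$, after dividing by $N$ if $\alpha=1$. ∎

We now compare this with ergodicity bounds. The Doeblin coefficient $\beta$ is the least constant for which

$$P^k(x)=\beta\tilde P^k(x)+(1-\beta)\tilde L^k$$

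for all $k$ and $x$, where both matrices on the right are stochastic and $\tilde L^k$ has equal rows and does not depend on $x$. Let $\theta_k$ be the largest distance between two rows $P_j^k(a)$ and $P_{j'}^k(a')$, and let $\theta=\sup_k\theta_k$. The decomposition gives $\theta\le\beta$.

**Corollary 1.3**

(a) *For $k>T$, $\kappa_k^T\le\theta_{k-T}\cdots\theta_{k-1}$. Hence the error is at most $(\alpha\theta)^T\bar C/(1-\alpha)$ if $\alpha<1$, and at most $\theta^T\bar C$ if $\alpha=1$.*

(b) *If $\tau(P^{l,l+J-1}(u))\le\gamma$ for all $l$ and $u$, then $\kappa_k^T\le\gamma^{\lfloor (T-1)/J\rfloor}$. Hence the average cost error is at most $\gamma^{\lfloor (T-1)/J\rfloor}\bar C$.*

**Proof:** The distributions $\mu_{k-T+1}(x)$ and $\mu_{k-T+1}(y)$ are mixtures of rows from period $k-T$, so their distance is at most $\theta_{k-T}$. Apply $\|zP\|\le\tau(P)\|z\|$ to the remaining $T-1$ matrices, singly for (a) and in blocks of $J$ for (b). Then use Theorem 1.2. ∎

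Part (a) implies the bounds of Alden and Smith and can be far smaller. If each decision excludes one chosen state and picks uniformly among the others, then $\beta=1$ but $\theta=1/(n-1)$.

If the overlap assumption of Zhang, Nakahira and Qu is to hold for all costs, then it holds for all pairs of strategies, since each strategy is optimal for some costs. Part (b) then applies and removes their factor $D$. We do not recover their theorem when the assumption is known only for one particular cost sequence.

## 2 Matching Lower Bounds

Throughout this section the transition data are fixed, and only the costs vary.

### 2.1 Costs That Mislead the Procedure

**Lemma 2.1** *Let $m\ge1$ be an integer, $x,y$ strategies, and $K$ a set of periods. Suppose that*

(i) *$x^t=y^t$ whenever $k-T<t\le k$ for some $k\in K$, and*

(ii) *any $T$ consecutive periods contain at most $m$ members of $K$.*

*Then there are costs in $[0,m]$, with $\bar C^k\le\mathbf 1_K(k)$ for all $k$, for which $x$ is a rolling horizon strategy and*

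$$\operatorname{err}(x)\ge\Lambda\big[\mathbf 1_K(k)\,\|\mu_k(x)-\mu_k(y)\|\big].$$

**Proof:** See Appendix. ∎

It follows that no single weight in Theorem 1.2 can be lowered, for any process.

**Theorem 2.2** *Let $\alpha<1$, and fix the transition data, the initial state, $T$, and numbers $\omega_k\ge0$. The inequality*

$$\operatorname{err}(\hat x)\le\sum_k\omega_k\bar C^k$$

*holds for all bounded nonnegative costs and all rolling horizon strategies if and only if $\omega_k\ge\alpha^{k-1}\kappa_k^T$ for every $k$.*

**Proof:** Sufficiency follows from Theorem 1.2. For necessity, let $k>T$ and choose $x,y,u$ attaining $\kappa_k^T$. Replace the policies of both $x$ and $y$ by those of $u$ from period $k-T+1$ onward. Lemma 2.1, with $K=\{k\}$ and $m=1$, gives costs in $[0,1]$ with error at least $\alpha^{k-1}\kappa_k^T$. For these costs the right side is at most $\omega_k$. ∎

For example, let $0<\beta<1$ and consider a machine that starts broken. A repair succeeds with probability $\beta$, and a working machine survives a period with probability $\beta$. Comparing one repair in period $k-T$ with no repairs gives $\kappa_k^T=\beta^T$ for $k>T$, so the correct weights are $\alpha^{k-1}\beta^T$. The period-by-period form of Theorem 2.4 in the 1987 report of Alden and Smith has weights proportional to $(\alpha\beta)^k$. It therefore cannot hold for arbitrary sequences $\bar C^k$. Their uniform bound is unaffected.

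### 2.2 The Worst Case Error of an Arbitrary Process

Theorem 2.2 treats the periods one at a time. To bound the total error from below, we must mislead many overlapping subproblems with a single cost sequence.

For an integer $m\ge1$, let $E_T(m)$ be the supremum of $\operatorname{err}(\hat x)$ over all costs in $[0,m]$ with $\bar C^k\le1$ for every $k$, and over all rolling horizon strategies with horizon $T$. Put $E_T=\sup_mE_T(m)$. Then $E_T(1)$ is the best constant in a bound proportional to $\bar C$, and $E_T$ is the best constant in a bound proportional to $\sup_k\bar C^k$.

**Theorem 2.3** *For all transition data, every initial state, $0<\alpha\le1$, and all integers $T,m\ge1$,*

$$\frac{m}{6(T+m-1)}\,\Gamma_{T+m-1}\le E_T(m)\le\Gamma_T .$$

*In particular,*

$$\frac{\Gamma_{2T-1}}{12}\le E_T\le\Gamma_T\qquad\text{and}\qquad\frac{\Gamma_T}{6T}\le E_T(1)\le\Gamma_T .$$

**Proof:** The upper bound is Theorem 1.2. Put $R=T+m-1$.

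*Step 1.* Let $B$ be a set of periods, all at least $R$ and spaced at least $R$ apart. Suppose strategies $v,v'$ agree in periods $t-R+1,\dots,t$ for every $t\in B$. We claim that

$$\Lambda\big[\mathbf 1_B(t)\,\|\mu_t(v)-\mu_t(v')\|\big]\le E_T(m)/m.\tag{3}$$

Let $K$ be the union of the disjoint intervals $\{t-m+1,\dots,t\}$, $t\in B$. Condition (i) of Lemma 2.1 holds by the choice of $R$. Condition (ii) holds because $K$ consists of $m$ translates of $B$, each spaced at least $T$ apart.

On each of these intervals, $\alpha^{k-1}\|\mu_k(v)-\mu_k(v')\|$ is nonincreasing in $k$, since both strategies apply the same matrices. The interval therefore contributes at least $m$ times its last term. Lemma 2.1 and (2) give (3).

*Step 2.* Fix strategies $x,y$ and $r\in\{R+1,\dots,3R\}$, and let $B=\{r,r+2R,r+4R,\dots\}$. For each $k\in B$, choose $u$ attaining $g_k^R(x,y)$, and replace the policies of both $x$ and $y$ in periods $k-R+1,\dots,k$ by those of $u$. Call the resulting strategies $x'$ and $y'$.

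For $k\in B$, put $l=k-R+1$ and $\Pi=P^{l,k-1}(x')=P^{l,k-1}(y')$. Then

$$(\mu_l(x)-\mu_l(y))\Pi=\big(\mu_k(x')-\mu_k(y')\big)+(\mu_l(x)-\mu_l(x'))\Pi-(\mu_l(y)-\mu_l(y'))\Pi .$$

The last two terms record the disturbance caused by earlier replacements. They vanish for $k=r$. For $k>r$, the strategies $x$ and $x'$ agree in periods $k-2R+1,\dots,k-R$, and so do $y$ and $y'$. Hence, for $k>r$,

$$g_k^R(x,y)\le\|\mu_k(x')-\mu_k(y')\|+\|\mu_{k-R}(x)-\mu_{k-R}(x')\|+\|\mu_{k-R}(y)-\mu_{k-R}(y')\|.$$

*Step 3.* Inequality (3) applies to the pair $x',y'$ with the set $B$. It also applies to each of the pairs $x,x'$ and $y,y'$ with the set $B+R$. By (2), moving nonnegative terms from period $k$ to period $k-R$ cannot decrease $\Lambda$. Therefore

$$\Lambda[\mathbf 1_B(k)\,g_k^R(x,y)]\le3E_T(m)/m .$$

As $r$ varies, the $2R$ sets $B$ partition the periods $k>R$. Subadditivity gives $\Lambda[g_k^R(x,y)]\le6R\,E_T(m)/m$. Take the supremum over $x$ and $y$. The two special cases are $m=T$ and $m=1$. ∎

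**Corollary 2.4** *For all transition data and $0<\alpha\le1$:*

(a) *$E_T\to0$ if and only if $\Gamma_T\to0$.*

(b) *For $p>0$, $E_T=O(T^{-p})$ if and only if $\Gamma_T=O(T^{-p})$.*

(c) *$\limsup_T E_T(1)^{1/T}=\limsup_T E_T^{1/T}=\limsup_T\Gamma_T^{1/T}$.*

**Proof:** Use Theorem 2.3, the monotonicity of $\Gamma_T$, and $E_T(1)\le E_T$. ∎

The upper bound in Theorem 2.3 is attained. Let the only choice be made in period 1, between two absorbing states, and charge one unit in one of them from period $T+1$ onward. Then $E_T(1)=\Gamma_T$.

The factor in the lower bound has the right order for all $m\le T$. Take $\alpha=1$ and two states. In periods divisible by $T$ the planner chooses the next state, and in all other periods the state stays fixed and there is no choice. Then $\Gamma_R=1$ for every $R$. The procedure minimizes the cost of each block of $T$ periods that begins with a choice. It could copy the choice of any competitor at an extra cost of at most $m$ in that block. Hence $E_T(m)\le m/T$, while the theorem gives $E_T(m)\ge m/(12T)$.

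We do not know whether $\Gamma_{2T-1}$ can be replaced by $\Gamma_T$ in the lower bound for $E_T$.

### 2.3 The Effective Discount Factor for Stationary Transitions

Suppose now that the transition data do not depend on the period. Costs may still do so. Let $W$ be the smallest space of row vectors that contains all differences $P_j(a)-P_j(a')$ and is invariant under right multiplication by every policy matrix. Define

$$N_t=\max\{\|zP^{1t}(u)\|: z\in W,\ \|z\|\le1,\ u\text{ a strategy}\}.$$

The sequence $N_t\le1$ is submultiplicative, so $\rho=\lim_t N_t^{1/t}=\inf_{t\ge1}N_t^{1/t}$ exists. It is the joint spectral radius (Rota and Strang [1960]) of the policy matrices on $W$, and $\rho\le\beta$. Lee [2026] bounds the convergence of value iteration by a joint spectral radius taken modulo constants. The space $W$ keeps only the directions that decisions can excite.

Put

$$q_t=\max_{j,a,a',u}\|(P_j(a)-P_j(a'))P^{1t}(u)\|,$$

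and let $e_T$ be the maximum of $E_T(1)$ over initial states.

**Lemma 2.5** *If the transition data are stationary, $\alpha=1$ and $\inf_tq_t>0$, then $\inf_Te_T>0$.*

**Proof:** See Appendix. ∎

**Theorem 2.6** *Suppose the transition data are stationary.*

(a) *If $\alpha<1$, then $\lim_T e_T^{1/T}=\alpha\rho$.*

(b) *If $\alpha=1$ and $\rho<1$, then $\limsup_T e_T^{1/T}\le\rho$. If $\alpha=1$ and $\rho=1$, then $\inf_Te_T>0$.*

**Proof:** The identity

$$\mu_{l+1}(x)-\mu_{l+1}(y)=(\mu_l(x)-\mu_l(y))P^l(x)+\mu_l(y)(P^l(x)-P^l(y))$$

shows by induction that $\mu_l(x)-\mu_l(y)\in W$. Hence $\kappa_k^T\le N_{T-1}$. By Theorem 1.2, $e_T\le\alpha^TN_{T-1}/(1-\alpha)$ if $\alpha<1$, and $e_T\le N_{T-1}$ if $\alpha=1$. This settles the case $W=\{0\}$ and gives all the upper estimates.

If $W\ne\{0\}$, it has a basis of vectors $z=(P_j(a)-P_j(a'))\Pi$, where $\Pi$ is a possibly empty product of policy matrices. Since $q_t$ is nonincreasing, each basis vector satisfies $\|zP^{1t}(u)\|\le q_t$. Expanding in this basis gives $N_t\le Mq_t$, with $M$ independent of $t$.

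Now $q_{T-1}$ is the maximum of $\kappa_{T+1}^T$ over initial states. For $\alpha<1$, the proof of Theorem 2.2 therefore gives $e_T\ge\alpha^Tq_{T-1}\ge\alpha^TN_{T-1}/M$, which completes (a). If $\rho=1$, then $N_t=1$ and $q_t\ge1/M$ for all $t$, and Lemma 2.5 completes (b). ∎

Alden and Smith interpreted $\alpha\beta$ as an effective discount factor. For stationary transitions the exact factor is $\alpha\rho$. Without discounting, lengthening the horizon drives the worst case error to zero if and only if $\rho<1$. Examples in which no horizon is adequate are known in economic model predictive control (Müller and Grüne [2016]). Part (b) determines when time-varying costs can produce this failure in a finite stationary model.

## 3 An Application to Vehicle Deployment

In the example of Alden and Smith, five vehicles serve three stations, and at most three may be assigned to one station. A load earns \$400 and an empty move costs \$100. Arrivals at each station are Poisson with mean 1 or 2, following a weekly pattern. The daily Doeblin coefficients reported there are

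$$(\beta_1,\dots,\beta_7)=(.7106,\ .5893,\ .5893,\ .5893,\ .4668,\ .4668,\ .4668).$$

Their bound requires a horizon of 14 days to guarantee an average error of at most \$13.50 per day.

We first bound $s_k$, which is unchanged when a constant is added to make the costs nonnegative. The first vehicle at a station finds a load with probability at least $1-e^{-1}>.63$. Any further vehicle does so with probability at most $1-3e^{-2}<.60$. An assignment maximizing expected loads therefore covers all three stations, and it can be reached from any state with at most four empty moves. Thus $s_k\le400$.

Theorem 1.2 and Corollary 1.3(a) bound the average error by

$$\frac{400}{7}\sum_{d=1}^7\beta_d\beta_{d+1}\cdots\beta_{d+T-1},$$

with indices taken modulo 7. This is below \$11 for $T=6$ and below nine cents for $T=14$. Six days therefore meet the original target.

Now replace the weekly cycle by an observed demand regime, which moves among the seven arrival patterns according to an arbitrary exogenous Markov chain. The regime becomes part of the state. If its chain has two closed classes, every multistep Dobrushin coefficient equals one, and ergodicity bounds give no information.

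The influence coefficients remain small. Conditional on the path of the regime, the vehicle positions form a nonhomogeneous process with Doeblin coefficient at most $.7106$. The path has the same distribution under every strategy, so convexity of the norm gives $\kappa_k^T\le(.7106)^T$.

The maximal expected number of loads ranges from $2.425$ to $3.549$ across regimes, so now $s_k\le850$. The average error is at most $850(.7106)^T$ dollars per day. A horizon of 13 days meets the target, however persistent the demand may be.

## Appendix

**Proof of Lemma 1.1.** Put $d_t=V(t,k)-V(t,k-1)$, so that $d_k=\alpha^{k-1}b^k$. For $t<k$, let $v^t$ and $w^t$ be policies attaining the minimum in (1) for $V(t,k-1)$ and $V(t,k)$, respectively. Using each in the other's minimization gives

$$P^t(w)d_{t+1}\le d_t\le P^t(v)d_{t+1}.$$

Start from $z_l=z$. Given $z_t$, let $u_j^t=v_j^t$ where $(z_t)_j\ge0$ and $u_j^t=w_j^t$ elsewhere, and put $z_{t+1}=z_tP^t(u)$. Then $z_td_t\le z_{t+1}d_{t+1}$. Hence

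$$zd_l\le\alpha^{k-1}z_kb^k\le\alpha^{k-1}s_k\|z_k\|,$$

because the entries of $z_k=zP^{l,k-1}(u)$ sum to zero. ∎

**Proof of Lemma 2.1.** For $k\in K$, choose $f_k\in[0,1]^n$ with $(\mu_k(x)-\mu_k(y))f_k=\|\mu_k(x)-\mu_k(y)\|$. Put $f_k=0$ for $k\notin K$.

Call period $t$ *free* if $\{t,\dots,t+T-1\}$ does not meet $K$. In a free period all costs are zero. In any other period $t$, let the decision $x_j^t$ cost $f_t(j)$, and let every other decision cost $m$. These costs have the stated bounds.

Consider a subproblem spanning $l,\dots,l+T-1$, and a period $t$ within it. If $t$ is free, following $x$ from $t$ to the end of the subproblem costs zero. Otherwise it costs at most $m\alpha^{t-1}$ by (ii), while any other decision costs that much immediately. Backward induction shows that $x$ is optimal in the subproblem. Thus $x$ is a rolling horizon strategy.

By (i), $x$ and $y$ agree in every period that is not free. Their expected costs in period $k$ therefore differ by exactly $\mathbf 1_K(k)\|\mu_k(x)-\mu_k(y)\|$. ∎

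**Proof of Lemma 2.5.** Let $\varepsilon=\inf_tq_t$. By König's lemma, there are an initial state and strategies $x,y$, agreeing from period 2 onward, such that $z_k=\mu_k(x)-\mu_k(y)$ satisfies $\|z_k\|\ge\varepsilon$ for all $k\ge2$.

Choose $f_k\in[0,1]^n$ with $z_kf_k=\|z_k\|$. Along a subsequence of $k$, the vectors $P^{t,k-1}(x)f_k$ converge for every $t$. Their limits $h_t\in[0,1]^n$ satisfy

$$h_t=P^t(x)h_{t+1}\quad(t\ge1),\qquad z_th_t\ge\varepsilon\quad(t\ge2).$$

Define $\Delta_t(j,a)=P_j(a)h_{t+1}-h_t(j)$, so that $\Delta_t(j,x_j^t)=0$. Let $\bar\Delta_t(j)$ be the mean of $|\Delta_t(j,a)|$ over $a\in D_j$.

Let $Q$ be the transition matrix when decisions are chosen uniformly at random. Choose $d$ so that the recurrent classes $G$ of $Q^d$ are aperiodic, and call the periods $k\equiv1\pmod d$ *marked*. Every policy matrix is entrywise at most a multiple of $Q$, so each $G$ is closed under any product of $d$ policy matrices. For each strategy $v$, the mass $\mu_k(v)(G)$ is thus nondecreasing along marked periods. Denote its limit by $\pi_G(v)$.

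*Case 1: $\pi_G(v)>\pi_G(v')$ for some $G,v,v'$.* Choose a marked $k_0$ with $\delta=\mu_{k_0}(v)(G)-\pi_G(v')>0$. Charge one unit for being in $G$ in each marked period $k\ge k_0+T$, and nothing else. Subproblems that start before $k_0$ have zero costs, so some rolling horizon strategy follows $v$ before period $k_0$. Compared with $v'$, its error is at least $\delta/d$, whatever $T$ is.

*Case 2: for every $G$, $\pi_G(v)=\pi_G$ does not depend on $v$.* The chain $Q$ is a mixture of strategies. By bounded convergence, the $\pi_G$ are the absorption probabilities of $Q^d$, and they sum to one. Let $S^+$ be the union of the classes with $\pi_G>0$. Along marked periods, $z_k(G)\to0$ for every $G$, and $z_k(j)\to0$ for $j\notin S^+$.

The powers of $Q^d$ converge, and the limit has equal positive rows within each $G$. We can therefore choose a multiple $r$ of $d$ such that $Q^r$ is positive on each $G\times G$ and $\|z_kQ^r\|\le\varepsilon/2$ for all large marked $k$. For such $k$,

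$$\frac\varepsilon2\le z_k(h_k-Q^rh_{k+r})=\sum_{t=0}^{r-1}z_kQ^t(h_{k+t}-Qh_{k+t+1})\le\sum_{t=0}^{r-1}|z_k|\,Q^t\bar\Delta_{k+t},\tag{4}$$

where $|z_k|$ is the vector of absolute values.

We now construct a random strategy. Take independent fair signs $\xi_0,\xi_1,\dots$ and, independently of them and of one another, uniform decisions $a_j^t\in D_j$. Set

$$\hat x_j^t=\begin{cases}a_j^t&\text{if }\xi_{t+T-1}\Delta_t(j,a_j^t)\le0,\\ x_j^t&\text{otherwise.}\end{cases}$$

The policies $\hat x^t$ are independent, their law does not depend on $T$, and $\hat x_j^t$ equals each given decision with probability at least $1/(2|D_j|)$. Put

$$\nu_t=\mathbb E\,\mu_t(\hat x),\qquad p_t=\sum_j\mu_t(\hat x)(j)\,|\Delta_t(j,\hat x_j^t)|\in[0,1].$$

Then $\nu_{t+1}\ge\frac12\nu_tQ$ componentwise, and $\mathbb Ep_t\ge\frac12\nu_t\bar\Delta_t$.

Along marked periods $\nu_k(G)\to\pi_G$, by bounded convergence. Since $\nu_{k+r}\ge2^{-r}\nu_kQ^r$, there is $\lambda>0$, independent of $T$, with $\nu_k(j)\ge\lambda$ for all $j\in S^+$ and all large marked $k$. Hence $\nu_k\ge\lambda|z_k|-o(1)$ componentwise, and (4) gives

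$$\sum_{t=0}^{r-1}\mathbb Ep_{k+t}\ge2^{-r}\sum_{t=0}^{r-1}\nu_kQ^t\bar\Delta_{k+t}\ge2^{-r-1}\lambda\varepsilon-o(1).$$

Sum over $k\equiv1\pmod r$ and apply Fatou's lemma to the bounded averages of $p_t$. Some realization then satisfies

$$\Lambda[p_t]\ge c:=2^{-r-1}\lambda\varepsilon/r .$$

Fix such a realization and define costs in $[0,1]$ by

$$5\,C_j^t(a)=2+|\Delta_t(j,a)|+\xi_tP_j(a)h_{t+1}-\xi_{t-1}h_t(j).$$

The last two terms form a telescoping potential, as in the reward shaping of Ng, Harada and Russell [1999].

Follow any strategy from state $j$ in period $l$, and let $\Delta_t$ denote $\Delta_t(\cdot,\cdot)$ evaluated at the current state and decision. The expected value of $h_{k+1}$ at the state in period $k+1$ is $h_l(j)+\mathbb E\sum_{t=l}^k\Delta_t$. Five times the expected cost of periods $l$ through $k$ is therefore

$$2(k-l+1)+(\xi_k-\xi_{l-1})h_l(j)+\mathbb E\sum_{t=l}^k\big(|\Delta_t|+\xi_k\Delta_t\big).\tag{5}$$

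Only the last term depends on the strategy, and it is nonnegative. For $k=l+T-1$, it vanishes if we use $\hat x^l$ and then follow $x$. So $\hat x$ is a rolling horizon strategy.

Finally, take $l=1$ and $k=N$ in (5). Since $|\mathbb E\sum_{t\le N}\Delta_t|\le1$, the cost of $\hat x$ exceeds that of $x$ by at least $(\sum_{t\le N}p_t-1)/5$. Hence $\operatorname{err}(\hat x)\ge c/5$, and $c$ does not depend on $T$. ∎
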